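# When Do Collisions Help in Massive Digital Over-the-Air Computation? Minimax Limits of One-Round Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In massive digital over-the-air computation (MD-AirComp), $K$ devices quantize $Q$-dimensional updates with one codebook of size $N$, and the receiver recovers the histogram of the indices. Collisions make this histogram sparse, which suggests that short sequences can average many devices. This paper determines how far that idea goes for one block in one round. We assume i.i.d. updates from an arbitrary distribution on the unit ball, perfect histogram recovery, and at most $S$ occupied codewords on average. For fixed codebooks and any fixed $\eta>0$, we find the order of the minimax mean square error (MSE) whenever $|S/Q-1|\ge\eta$. Below $Q$, this order does not depend on $K$ and is attained without relying on collisions. For fixed $S$ and $Q$, the MSE vanishes as $K\to\infty$ if and only if $S\ge Q$. For randomized codebooks of positive rate, we find the exact leading constant as $S\to\infty$ with $S/Q\to\alpha<1$ and $SQ\ll K\le\exp(S^{1/6})$. Collisions give no gain up to an explicit critical ratio, and a hybrid scheme is optimal between that ratio and one.

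## I. Introduction

Federated edge learning (FEEL) requires a base station (BS) to average the updates of many devices over a shared uplink. The MD-AirComp scheme of Qiao, Gao, Mashhadi and Gündüz [1] does this digitally. Every device applies the same vector quantizer to a block of $Q$ entries and sends the length-$L$ sequence attached to its index. The BS estimates how many devices chose each index and computes the average from these counts.

The analysis in [1, Assumption 5] requires fewer than $L$ nonzero counts. Since colliding devices occupy only one codeword, $L$ can be smaller than the number of active devices. The overhead falls below one symbol per entry when $L<Q$. It is natural to ask whether a better quantizer can deliver both benefits together, so that many devices contribute to the average while fewer than $Q$ codewords are occupied. We show that this is impossible in the minimax sense, and we determine what can be achieved instead.

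### A. Related Work

Estimation from a histogram of transmissions goes back to type-based multiple access [2]. Its unsourced version is studied in [3], and its use for computation in [4]. The recent MD-AirComp+ [5] gives an MSE upper bound in which the sparsity is replaced by the number of devices, and examines the effect of collisions numerically. We know of no earlier converse that relates the sparsity of the histogram to the accuracy of the mean.

Lower bounds for distributed mean estimation usually constrain the number of bits per device [6], [7], or the capacity of the multiple-access channel [8]. With the other parameters fixed, these bounds tend to zero as $K$ grows, so they cannot give the error floor proved here. Unbiased rounding to the vertices of a polytope is studied in vqSGD [9], where its bit cost is determined up to constants and an additive $O(\log Q)$ term. We use this quantizer in our schemes. Our converses also cover biased quantizers, data-dependent silence and nonlinear receivers.

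Several proof ideas come from other areas. Our first converse uses a discrete form of Eldan's stochastic localization [10], restricted to preserve constraints in the spirit of Klartag [11] and of Lovett and Meka [12]. Its last step is an information inequality of the type used in [13]. Our second converse masks linear measurements by noise at many scales, an idea from sparse recovery lower bounds [14]. It also uses the leverage-score argument of [15] and the Fisher information method of [7].

### B. Contributions

All results concern the one-round model of Section II.

- **Order-optimal MSE for fixed codebooks:** We give matching nonasymptotic bounds for all $K$, $N$ and $Q$, provided $S/Q$ is bounded away from one. Linear speedup in $K$ starts exactly at $S=Q$.
- **Exact value of collisions for randomized codebooks:** For large $S$, positive quantization rate and $SQ\ll K\le\exp(S^{1/6})$, we obtain the optimal leading constant when $\lim S/Q<1$. Below a critical ratio, which always exceeds $1/2$, it is optimal to let only $S$ devices transmit on average.
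- **A hybrid scheme:** In the same regime, between the critical ratio and one, it is optimal to use collisions on a random subspace and device sampling on its complement.

*Notation:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. Relative entropy is written $\mathrm{KL}$. The relation $a\asymp_\eta b$ means that $a/b$ lies between two positive constants depending only on $\eta$.

## II. System Model

There are $K$ active devices (denoted $K_a$ in [1]). They hold i.i.d. blocks $\mathbf v_1,\dots,\mathbf v_K$ from an unknown distribution $\mu$ on the unit ball of $\mathbb R^Q$. The BS knows $K$ and wants the mean $\mathbf m(\mu)$.

A shared quantizer is a family of measurable functions $f_0,\dots,f_N\ge0$ with sum one. Independently of the others, a device holding $\mathbf v$ chooses index $n$ with probability $f_n(\mathbf v)$. Index $0$ means silence. The BS obtains the counts $\mathbf x=(x_1,\dots,x_N)$ without error and outputs an arbitrary estimate $\widehat{\mathbf m}(\mathbf x)$. Nearest-neighbor quantization followed by linear aggregation, as in [1], is a special case.

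Let $p_n(\mu)=\int f_n\,d\mu$ and $\lambda_n(\mu)=Kp_n(\mu)$. The *load* is

$$
\ell(\mu)=\mathbb E\|\mathbf x\|_0=\sum_{n=1}^N\big(1-(1-p_n)^K\big)\ge\sum_{n=1}^N\big(1-e^{-\lambda_n}\big).\tag{1}
$$

Fix an integer $1\le S\le\min\{K,N\}$. We consider two classes of schemes.

- A *fixed-codebook* scheme satisfies $\ell(\mu)\le S$ for every $\mu$.
- In a *randomized-codebook* scheme, the quantizer and the receiver depend on a shared seed that is independent of the data. For every $\mu$, the load given the seed may exceed $S$ with probability at most $1/S$.

Let $D_{\rm F}$ and $D_{\rm R}$ be the infima of $\sup_\mu\mathbb E\|\widehat{\mathbf m}-\mathbf m(\mu)\|^2$ over the two classes. Then $D_{\rm R}\le D_{\rm F}\le1$.

**Remark 1.** A scheme that guarantees the sparsity condition of [1] for all $\mu$ has load at most $L-1$. Our converses remain valid when the BS sees only a noisy function of $\mathbf x$. Our achievability results assume that $\mathbf x$ is recovered, and we do not design the modulation sequences.

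**Remark 2.** If the updates lie within distance $\sigma$ of a known center, all MSE values are multiplied by $\sigma^2$. An unknown center cannot make the problem easier. If the target is the sample average, as in [1], the root MSE changes by at most $K^{-1/2}$.

## III. The Proposed Aggregation Schemes

### A. Quantization Design

Let $\rho(d,n)$ be the smallest radius for which there are $n$ points $\mathbf u_i\in\mathbb R^d$, of norm at most that radius, whose convex hull contains the unit ball. Set $\rho(d,n)=\infty$ if there are no such points. As in [9], a device writes its vector as a convex combination of the $\mathbf u_i$ and draws an index with these weights. The output is unbiased and has norm at most $\rho(d,n)$. We need three standard estimates.

**Lemma 1.**

1. For $1\le r\le d$, $\rho(d,d+r)^2\le r\lceil d/r\rceil^2$.
2. For $n\ge(1+\eta)d$, $\rho(d,n)^2\le C_\eta\max\{1,d/\ln(en/d)\}$.
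3. If $d\to\infty$ and $(\ln n)/d\to R\in(0,\infty]$, then $\limsup\rho(d,n)^2\le(1-e^{-2R})^{-1}$.

*Proof:* See Appendix A. ∎

### B. Transmission and Aggregation

*1) Sampling mode:* Each device transmits with probability $S/K$ and uses all $N$ codewords. The BS outputs $S^{-1}\sum_nx_n\mathbf u_n$. The load constraint holds whether or not collisions occur.

*2) Collision mode:* Every device quantizes to $S+1$ points, one of which is signaled by silence. The BS averages the $K$ quantized vectors.

*3) Hybrid mode:* Fix integers $d<h<S\le K/2$ with $d<Q$, and a radius $r>0$. The seed selects a uniformly random $d$-dimensional subspace with orthogonal projector $\boldsymbol\Pi$. Each device does one of the following.

- With probability $1/2$, it quantizes $\boldsymbol\Pi\mathbf v$ with the first $h$ codewords.
- With probability $(S-h)/K$, it clips $(\mathbf I-\boldsymbol\Pi)\mathbf v$ to norm $r$ and quantizes it with the other $N-h$ codewords, scaled by $r$.
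- Otherwise it is silent.

The BS outputs
$$\widehat{\mathbf m}=\frac2K\sum_{n\le h}x_n\mathbf u_n+\frac1{S-h}\sum_{n>h}x_n\mathbf u_n.$$

**Proposition 1.** Each mode has load at most $S$ for every $\mu$ and every seed. The MSE values of the three modes are at most, respectively,

$$
\frac{\rho(Q,N)^2}{S},\qquad \frac{\rho(Q,S+1)^2}{K},\tag{2}
$$

$$
\frac{2\rho(d,h)^2}{K}+\frac{r^2\rho(Q-d,N-h)^2}{S-h}+\mathbb P\{\|(\mathbf I-\boldsymbol\Pi)\mathbf e_1\|>r\}.\tag{3}
$$

*Proof:* See Appendix A. ∎

## IV. Minimax Analysis

### A. Fixed Codebooks

Define

$$
G_1=S\min\Big\{1,\frac{\ln(eN/S)}Q\Big\},\qquad G_2=K\min\Big\{1,\frac{\ln(eS/Q)}Q\Big\}.
$$

**Theorem 1.** Let $\eta\in(0,1)$ and $1\le S\le\min\{K,N\}$.

1. If $S\le(1-\eta)Q$, then $D_{\rm F}\asymp_\eta(1+G_1)^{-1}$.
2. If $S\ge(1+\eta)Q$, then $D_{\rm F}\asymp_\eta(1+G_1+G_2)^{-1}$.
3. If $S\ge Q$, then $D_{\rm F}\le Q^2/K$. If $S<Q$, then $\inf_{K,N}D_{\rm F}>0$.

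*Proof:* See Appendix B. ∎

**Remark 3.** The quantity $1/D_{\rm F}$ measures how many devices are effectively averaged. In part 1, any number of devices is worth only a constant factor more than $S$ devices. This holds even though the counts become arbitrarily precise as $K$ grows.

**Remark 4.** Suppose that $S\le(1-\eta)Q$ and that the sequence length follows the usual compressed sensing rule $L\ge c\,S\ln(eN/S)$. Part 1 then gives $1/D_{\rm F}\le C_\eta(1+L/(cQ))$. With $L\le Q$, the worst-case MSE is therefore bounded below by a constant independent of $K$, $N$ and $Q$.

### B. Randomized Codebooks

**Assumption 1 (Scaling).** $S\to\infty$, $S/Q\to\alpha\in[0,\infty)$, $(\ln N)/Q\to R\in(0,\infty]$, and $S\le K\le\exp(S^{1/6})$.

For $\alpha<1$, define

$$
\Phi(\alpha,R)=\min_{0\le y<1}\varphi(y),\qquad
\varphi(y)=\frac{1-\alpha y}{(1-y)\big(1-e^{-2R/(1-\alpha y)}\big)}.\tag{4}
$$

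Here $y$ is the fraction of the load spent on colliding codewords.

**Theorem 2.** Under Assumption 1, the following hold.

1. If $\alpha<1$, then $\liminf SD_{\rm R}\ge\Phi(\alpha,R)$.
2. If also $K/(SQ)\to\infty$, then $SD_{\rm R}\to\Phi(\alpha,R)$.
3. If $\alpha>1$ and $K/(SQ)\to\infty$, then $SD_{\rm R}\le SD_{\rm F}\to0$.

*Proof:* See Appendix C. ∎

**Corollary 1.** Let Assumption 1 hold with $\alpha<1$, and put

$$
\alpha_c(R)=\Big(1+\frac{2R}{e^{2R}-1}\Big)^{-1},\qquad\alpha_c(\infty)=1.
$$

If $\alpha\le\alpha_c(R)$, then $SD_{\rm F}$ and $SD_{\rm R}$ both converge to $(1-e^{-2R})^{-1}$, and sampling mode is asymptotically optimal. If $\alpha>\alpha_c(R)$ and $K/(SQ)\to\infty$, then hybrid mode achieves a strictly smaller constant.

*Proof:* With $t=2R/(1-\alpha y)$,

$$
(1-\alpha y)(\ln\varphi)'(y)=\frac{1-\alpha y}{1-y}-\alpha\Big(1+\frac t{e^t-1}\Big).
$$

The right side increases strictly in $y$ and equals $1-\alpha/\alpha_c$ at $y=0$. Thus $y=0$ minimizes $\varphi$ exactly when $\alpha\le\alpha_c$. Sampling mode attains $\varphi(0)$ for every $K\ge S$ by (2) and Lemma 1. Both claims now follow from Theorem 2 and its achievability proof. ∎

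**Remark 5.** Since $\Phi\ge1$, the limit in Theorem 2 drops discontinuously across $\alpha=1$. At the rate of $0.3$ bit per entry used in [1], $\alpha_c\approx0.55$ and sampling mode has constant $2.94$. The optimal constants at $\alpha=0.75$ and $\alpha=0.9$ are about $2.57$ and $1.80$. These are asymptotic values and are not predictions for $Q=20$.

## V. Conclusions

In one-round aggregation with worst-case update distributions, collisions yield linear speedup in the number of devices only when at least as many codewords may be occupied as the block has dimensions. We proved this for fixed codebooks and found the order of the MSE on both sides of the threshold. For randomized codebooks, we found the exact constant below the threshold under the scaling of Theorem 2.

The order of the MSE when $S/Q\to1$ remains open, as does the randomized problem at vanishing rate or with larger $K$. Our bounds do not exclude gains from low-dimensional structure in the data, from coding across blocks, or from error accumulation over many FEEL rounds.

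## Appendix

### A. Proofs of Lemma 1 and Proposition 1

Split $\mathbb R^d$ into $r$ orthogonal blocks. The block norms of a unit vector sum to at most $\sqrt r$. Hence, given a polytope containing the unit ball of each block, the union of their vertices, scaled by $\sqrt r$, has a hull containing the unit ball of $\mathbb R^d$.

A regular $b$-dimensional simplex with inradius one has $b+1$ vertices of norm $b$. Using such simplices in $r$ blocks of nearly equal size proves part 1.

For part 2 with $n<5d$, apply part 1 with $r=\min\{d,n-d\}$. For $n\ge5d$, use $\lceil d/b\rceil$ blocks of dimension at most $b=\min\{d,\lfloor\log_5(n/d)\rfloor\}$. The unit sphere of each block has a $1/2$-net of at most $5^b$ points, and its hull contains the ball of radius $1/2$. This gives $\rho^2\le4\lceil d/b\rceil$.

For fixed $\phi\in(0,\pi/2)$, the unit sphere of $\mathbb R^d$ can be covered by $\exp(d(-\ln\sin\phi+o(1)))$ caps of angular radius $\phi$ [16]. The hull of their centers contains the ball of radius $\cos\phi$. Letting $\sin\phi\downarrow e^{-R}$ proves part 3.

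For Proposition 1, the load of a set of codewords is at most its size, and also at most the expected number of devices using it. This gives the load bounds. Given the seed, each estimate is a sum of $K$ i.i.d. vectors, so its variance is at most $K$ times the second moment of one term. This gives (2) and the first two terms of (3). The only bias comes from clipping. Its square is at most the clipping probability, whose average over the seed is at most the last term of (3). ∎

### B. Proof of Theorem 1

The converse lets $\mu$ perform a random walk and freezes the probability of every codeword that becomes frequent.

**Lemma 2.** Let $\eta\in(0,1)$ and $\pi>0$. Suppose that for every $\mu$, at most $(1-\eta)Q$ indices $n\in[N]$ have $p_n(\mu)\ge\pi$. Let $\mu_0$ be uniform on $\{\pm Q^{-1/2}\}^Q$, let $p_n=p_n(\mu_0)$, and set

$$
\mathcal L=\{n\in[N]:0<p_n<\pi\},\qquad
B=K\sum_{n\in\mathcal L}p_n\Big(1+\min\Big\{Q,\ln\frac{2\pi}{p_n}\Big\}\Big).
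$$

Then every receiver has worst-case MSE at least $c_\eta/(1+B/Q)$.

*Proof:* Work with $\mathbf z=\sqrt Q\,\mathbf v\in\{\pm1\}^Q$, and write $\mathbf a(\mu)$ and $\boldsymbol\Sigma(\mu)$ for its mean and covariance. Put $\delta=\eta^2/512$ and $k=\lceil\eta Q/2\rceil$. Call $\mu$ *regular* if $\mathrm{KL}(\mu\|\mu_0)\le\delta Q$.

**Constructing the walk.** Marton's inequality [17] gives a coupling of $\mathbf z\sim\mu$ and $\mathbf z'\sim\mu_0$ with expected Hamming distance at most $\sqrt{Q\,\mathrm{KL}(\mu\|\mu_0)/2}$. Let $\mu$ be regular and let $\sigma_j$ be the eigenvalues of $\boldsymbol\Sigma$. Comparing standard deviations along each eigenvector gives

$$
\sum_j(\sqrt{\sigma_j}-1)^2\le\mathbb E\|\mathbf z-\mathbf z'\|^2\le\eta Q/8.
$$

Thus the eigenvectors with eigenvalues in $[1/4,9/4]$ span at least $(1-\eta/2)Q$ dimensions. In their span we can choose orthonormal vectors $\mathbf q_1,\dots,\mathbf q_k$ such that

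$$
\mathrm{Cov}_\mu(f_n,\langle\mathbf q_j,\mathbf z\rangle)=0\quad\text{for all }j\text{ and all }n\in[N]\text{ with }p_n(\mu)\ge\pi.\tag{5}
$$

Draw $j\in[k]$ and $\xi\in\{\pm1\}$ uniformly and independently, and move to

$$
\mu'(\mathbf z)=\mu(\mathbf z)\big(1+\epsilon\xi\langle\mathbf q_j,\mathbf z-\mathbf a(\mu)\rangle\big).
$$

For $\epsilon\le1/(4\sqrt Q)$, the multiplier lies in $[1/2,3/2]$ and $\mu'$ is a probability distribution. The mean moves by $\epsilon\xi\boldsymbol\Sigma\mathbf q_j$. At an irregular state, set $\mu'=\mu$. Started at $\mu_0$, this defines a Markov chain $(\mu_t)$ that is also a martingale.

Let $W=\lceil1+3072B/k\rceil$ and $T=2\delta Q/(9W)$. Run the chain for $W$ windows of $t_1$ steps each, with $\epsilon^2=T/t_1$. The integer $t_1$ can be as large as needed.

By the martingale property, one step increases $\mathbb E\,\mathrm{KL}(\mu_t\|\mu_0)$ by $\mathbb E\,\mathrm{KL}(\mu_{t+1}\|\mu_t)$. Bounding relative entropy by the $\chi^2$ divergence shows that this is at most $9\epsilon^2/4$. The total increase is at most $\delta Q/2$. By Markov's inequality, each $\mu_t$ is regular with probability at least $1/2$.

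**Bounding the information.** By (5), a probability $p_n(\mu_t)$ with $n\ge1$ stays constant once it reaches $\pi$. Zero probabilities stay zero. Along every path, therefore,

$$
p_n(\mu_t)\le\min\{2\pi,2^Qp_n\}\quad(n\in\mathcal L),\qquad
p_0(\mu_t)\le p_0+\sum_{n\in\mathcal L}p_n.
$$

Let $\Psi(\mu)=\sum_{n=0}^N\lambda_n(\mu)\ln\lambda_n(\mu)$. Each $\lambda_n(\mu_t)$ is a martingale. Using $\ln(1+u)\le u$ for the term $n=0$, we obtain

$$
\mathbb E\Psi(\mu_t)-\Psi(\mu_0)=\sum_{n=0}^N\mathbb E\Big[\lambda_n(\mu_t)\ln\frac{\lambda_n(\mu_t)}{\lambda_n(\mu_0)}\Big]\le B.
$$

Hence some window, with initial state $\mu^-$ and final state $\mu^+$, satisfies $\mathbb E[\Psi(\mu^+)-\Psi(\mu^-)]\le B/W$. Let the devices sample from $\mu^+$, and reveal $\mu^-$ to the BS.

Let $I_i$ be the mutual information, given $\mu^-$, between $\mu^+$ and the histogram of $i$ devices, including the silent count. Deleting a random device shows that $I_i$ is nondecreasing in $i$. With a $\mathrm{Poisson}(K)$ number of devices, the information is the corresponding average of the $I_i$. It is at least $I_K/2$, because this Poisson law has median $K$.

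In that experiment the counts are independent Poisson variables with means $\lambda_n(\mu^+)$. The information is at most their expected relative entropy from Poisson counts with means $\lambda_n(\mu^-)$, which equals $\mathbb E[\Psi(\mu^+)-\Psi(\mu^-)]$. Thus

$$
I_K\le2B/W.\tag{6}
$$

**Bounding the error.** Let $\boldsymbol\Delta=\mathbf a(\mu^+)-\mathbf a(\mu^-)$. Martingale increments are orthogonal and $\|\boldsymbol\Sigma\mathbf q_j\|\ge1/4$, so $\mathbb E\|\boldsymbol\Delta\|^2\ge T/32$.

We also have $\sum_j\langle\mathbf y,\boldsymbol\Sigma\mathbf q_j\rangle^2\le6\|\mathbf y\|^2$, and $\cosh u\le1+u^2$ for $|u|\le1$. For $t_1$ large enough, it follows that

$$
\mathbb E[e^{\langle\mathbf y,\boldsymbol\Delta\rangle}\mid\mu^-]\le e^{6T\|\mathbf y\|^2/k}\quad\text{whenever }\|\mathbf y\|\le k\sqrt Q/T.\tag{7}
$$

Put $\widehat{\boldsymbol\Delta}=\mathbb E[\boldsymbol\Delta\mid\mu^-,\mathbf x]$, which has norm at most $2\sqrt Q$. Apply the inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g$ to the posterior $P$ and the prior $P'$ of $\boldsymbol\Delta$, with $g=\langle\mathbf y,\cdot\rangle$ and $\mathbf y=k\widehat{\boldsymbol\Delta}/(12T)$. Averaging and using (7) gives

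$$
\frac k{12T}\mathbb E\|\widehat{\boldsymbol\Delta}\|^2\le I_K+\frac k{24T}\mathbb E\|\widehat{\boldsymbol\Delta}\|^2.
$$

By (6), $\mathbb E\|\widehat{\boldsymbol\Delta}\|^2\le48TB/(kW)\le T/64$. The Bayes MSE for $\boldsymbol\Delta$ is therefore at least $T/32-T/64=T/64$. Dividing by $Q$ gives $\delta/(288W)\ge c_\eta/(1+B/Q)$. ∎

Below we use Jensen's inequality in the following form. If at most $n$ positive numbers $b_i$ have sum at most $s\le An$, then

$$
\sum_ib_i\ln(A/b_i)\le s\ln(eAn/s).\tag{8}
$$

**Converse for part 1.** Let $\Lambda=1+\ln(2/\eta)$ and $\pi=\Lambda/K$. By (1), at most $S/(1-\eta/2)\le(1-\eta/2)Q$ indices have $p_n(\mu)\ge\pi$. Also by (1), $\sum_{\mathcal L}\lambda_n\le2\Lambda S$. Applying (8) with $A=2\Lambda$ gives $B\le4\Lambda QG_1$. Now apply Lemma 2 with $\eta/2$ in place of $\eta$.

**Converse for part 2.** Take $\pi=2/Q$, so that Lemma 2 applies with $\eta=1/2$. At most $2S$ indices of $\mathcal L$ have $\lambda_n\ge1$. For them, (8) gives $\sum p_n\ln(2\pi/p_n)\le\ln(8eS/Q)$, so they contribute $O(QG_2)$ to $B$. The other indices of $\mathcal L$ have $\sum\lambda_n\le2S$, and (8) gives

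$$
\sum\lambda_n\ln\frac{4K}{Q\lambda_n}\le2S\Big(\ln\frac{eN}S+\ln\frac{2S}Q+\ln\frac KS\Big).
$$

Since $S\le K$ and $S\ln(K/S)\le K\le QG_2$, they contribute $O(QG_1+QG_2)$. Lemma 2 gives the claim.

**Achievability.** The zero estimate gives $1/D_{\rm F}\ge1$. In part 1, if $N<2Q$, then $G_1\le2$ and this suffices. If $N\ge2Q$, sampling mode and Lemma 1 give

$$
1/D_{\rm F}\ge cS\min\{1,\ln(eN/Q)/Q\}\ge c(G_1-1),
$$

because $S\ln(Q/S)\le Q$. In part 2, sampling mode gives $1/D_{\rm F}\ge c_\eta G_1$, and collision mode gives $1/D_{\rm F}\ge c_\eta G_2$.

**Part 3.** The first claim follows from collision mode and $\rho(Q,Q+1)\le Q$. The second follows from part 1 with $\eta=1/Q$, since $G_1\le S$. ∎

### C. Proof of Theorem 2

**Achievability.** Part 3 follows from Theorem 1. For part 2, sampling mode attains $\varphi(0)$, which is the minimum when $\alpha=0$. For $\alpha>0$ and $y\in(0,1)$, use hybrid mode with

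$$
h=\lfloor yS\rfloor,\qquad d=\lfloor(1-\eta)h\rfloor,\qquad r^2=(1+\eta)(Q-d)/Q.
$$

The first term of (3) is $O(Q/K)=o(1/S)$. The third is exponentially small in $Q$ by concentration of random projections. By Lemma 1, the upper limit of $S$ times the second term is at most $\varphi(y)+O(\eta)$. Letting $\eta\downarrow0$ gives $\limsup SD_{\rm R}\le\Phi$.

It remains to prove part 1. We need a prior on $\mu$ that does not depend on the seed. Fix $\eta\in(0,1/10)$ with $\alpha<1-\eta$. Constants $C$ may depend on $\eta$ and $\alpha$, and all error terms are uniform in the scheme and the seed. We may assume $\|\widehat{\mathbf m}\|\le1$.

**Step 1: The prior.** Let $\tau^2=1/(\eta S)$ and $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$. Write $\gamma_{\boldsymbol\theta}=\mathcal N(\boldsymbol\theta,\mathbf I)$ and $\nu=\mathcal N(\mathbf 0,(1+\tau^2)\mathbf I)$. Set

$$
J=\lceil3\log_2K\rceil,\qquad m_j=2^jS,\qquad c_j=\frac\eta{Jm_j}\quad(j\in[J]).
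$$

For $j\in[J]$ and $i\in[m_j]$, draw atoms $\mathbf a_{ji}\sim\nu$ and weights $w_{ji}$ from the Gamma law with shape $4$ and rate $4$. All these variables and $\boldsymbol\theta$ are independent. Define

$$
M=\gamma_{\boldsymbol\theta}+\sum_{j,i}c_jw_{ji}\delta_{\mathbf a_{ji}},\qquad
\zeta(\mathbf z)=\frac{\mathbf z}{\max\{\|\mathbf z\|,\sqrt{(1+\eta)Q}\}}.
$$

Let $|M|$ be the total mass of $M$, and let $\mu$ be the image of $M/|M|$ under $\zeta$. We write $f_n(\mathbf z)$ for $f_n(\zeta(\mathbf z))$.

Since $\sum_jm_jc_j^2\le1/(J^2S)$, the mass $|M|$ has mean $1+\eta$ and variance $o(1/S)$. The atoms contribute to $\int\zeta\,dM$ a centered vector with second moment $o(1/S)$. Clipping has an exponentially small effect under $\nu$. Therefore

$$
\mathbb E\big\|(1+\eta)^{3/2}\mathbf m(\mu)-\boldsymbol\theta/\sqrt Q\big\|^2=o(1/S).\tag{9}
$$

Give the BS independent Poisson counts with means $K\int f_n\,dM$, for $0\le n\le N$. By Chebyshev's inequality for $|M|$ and a Poisson tail bound, their total is at least $K$ except with probability $o(1/S)$. Keeping $K$ random items then reproduces the original histogram. This change of experiment costs at most $o(1/S)$ in MSE.

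**Step 2: Classifying the codewords.** Fix a seed for which the load under the image of $\nu$ is at most $S$. Such seeds have probability at least $1-1/S$. Put $\lambda_n=K\int f_n\,d\nu$.

Call $n$ *heavy* if $n=0$ or $\lambda_n>\ln(1/\eta)$. Call any other index *rare* if $\lambda_n\le\eta$, and *intermediate* otherwise. Let $h$ be the number of heavy indices, and let $s$ be the sum of $\lambda_n$ over rare indices. By (1),

$$
h-1+s\le\frac S{1-\eta},\qquad\sum_{n\text{ not heavy}}\lambda_n\le CS.\tag{10}
$$

Let $\mathbf F(\mathbf z)\in\mathbb R^h$ list the heavy $f_n(\mathbf z)$, and let $f_*(\mathbf z)$ be the sum of the others. Put $k=Q-h$, which is of order $Q$.

**Step 3: Expressing the heavy means through the atoms.** Let $T_j=\{\mathbf z:Kf_*(\mathbf z)\le m_j\}$. By (10), $\nu(T_j^c)\le C2^{-j}$. Let $\mathbf b_j(\mathbf z)\in\mathbb R^{m_j}$ be the minimum-norm solution of

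$$
\mathbf F(\mathbf z)=\sum_ib_i\mathbf F(\mathbf a_{ji}),\qquad b_i=0\text{ if }\mathbf a_{ji}\notin T_j.
$$

Let $q_j(\mathbf z)=\|\mathbf b_j(\mathbf z)\|^2$, with $q_j=\infty$ if there is no solution.

Append a fresh $\mathbf z\sim\nu$ to the atoms of layer $j$. Form the matrix whose $m_j+1$ columns are the values of $\mathbf F1_{T_j}$ at these points. The diagonal entries of the projector onto its row space are exchangeable and sum to at most $h$. For $\mathbf z\in T_j$, the last entry is the least squared norm of a representation of the last column by all columns. This equals
$$\min_\beta\{\beta^2+(1-\beta)^2q_j\}=\frac{q_j}{1+q_j},$$
read as $1$ if $q_j=\infty$. Hence $\mathbb E\int_{T_j}\min\{1,q_j\}\,d\nu\le2h/m_j$. The set $A_j=T_j\cap\{q_j\le1\}$ thus satisfies

$$
\mathbb E\,\nu(A_j^c)\le C2^{-j},\qquad\mathbb E\int_{A_j}\|\mathbf b_j\|^2d\nu\le C2^{-j}.\tag{11}
$$

Put $A_0=\emptyset$, $A_j'=A_j\setminus\bigcup_{i<j}A_i$, and

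$$
\mathbf g_j(\boldsymbol\theta)=c_j^{-1}\int_{A_j'}\mathbf b_j\,d\gamma_{\boldsymbol\theta}.
$$

The vector of heavy Poisson means is then

$$
K\sum_{j,i}c_j\big(w_{ji}+g_{ji}(\boldsymbol\theta)\big)\mathbf F(\mathbf a_{ji})+K\int_{(\bigcup_jA_j)^c}\mathbf F\,d\gamma_{\boldsymbol\theta}.\tag{12}
$$

The second term has expected $\ell_1$ norm at most $CK2^{-J}\le C/K^2$. Dropping it changes the observation with probability $o(1/S)$, so we drop it.

**Step 4: Bounding the nonlinear part.** Let $\mathbf g_j^\circ(\boldsymbol\theta)=\mathbf g_j(\boldsymbol\theta)-(\mathbb E_{\boldsymbol\theta}\nabla\mathbf g_j)\boldsymbol\theta$. We claim that

$$
\sum_j\mathbb E\|\nabla\mathbf g_j^\circ\|_F^2\le CJ^5S=o(SQ).\tag{13}
$$

Let $\psi$ be a bounded function supported on a set $O$, with Hermite components $\psi_l$ in $L^2(\nu)$. Put $U(\boldsymbol\theta)=\int\psi\,d\gamma_{\boldsymbol\theta}$. Matching coordinates of $\boldsymbol\theta$ and $\mathbf z\sim\gamma_{\boldsymbol\theta}$ have correlation at most $\tau$. Mehler's formula and $\tau^2J\le1/2$, valid for large $S$, give

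$$
\mathbb E\|\nabla U-\mathbb E\nabla U\|^2\le\tau^{-2}\sum_{l\ge2}l\tau^{2l}\|\psi_l\|_2^2\le2\tau^2J^2\sum_lJ^{-l}\|\psi_l\|_2^2.
$$

Gaussian hypercontractivity [18] states that $\sum_lr^l\|\psi_l\|_2^2\le\|\psi\|_{1+r}^2$ for $r\in[0,1]$. Together with Hölder's inequality, it bounds the right side by

$$
2\tau^2J^2\|\psi\|_2^2\,\nu(O)^{(J-1)/(J+1)}.
$$

Apply this to the coordinates of $\mathbf b_j1_{A_j'}$, with $O=A_{j-1}^c$. Their squared norms sum to at most $\int_{A_j}\|\mathbf b_j\|^2d\nu$, which is independent of $O$. By (11), Jensen's inequality and $j\le J$, we have $\mathbb E\,\nu(O)^{(J-1)/(J+1)}\le C2^{-j}$. Therefore

$$
\mathbb E\|\nabla\mathbf g_j^\circ\|_F^2\le Cc_j^{-2}\tau^2J^24^{-j}\le CJ^4S.
$$

Summing over $j$ and using $J=O(S^{1/6})$ proves (13).

**Step 5: Reducing to Fisher information.** Define

$$
\mathbf y_j=\mathbf w_j+\mathbf g_j^\circ(\boldsymbol\theta),\qquad
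\mathbf H=\sum_{j,i}c_j\mathbf F(\mathbf a_{ji})(\mathbb E_{\boldsymbol\theta}\nabla g_{ji})^T\in\mathbb R^{h\times Q}.
$$

Given the atoms, the first term of (12) is determined by the $\mathbf y_j$ and $\mathbf H\boldsymbol\theta$. Let $\mathbf P$ be the orthogonal projector onto a $k$-dimensional subspace of $\ker\mathbf H$, chosen as a function of the atoms. Reveal the following to the BS:

1. the atoms, $(\mathbf I-\mathbf P)\boldsymbol\theta$, and the non-heavy counts generated by each atom;
2. all the $\mathbf y_j$;
3. the non-heavy counts generated by $\gamma_{\boldsymbol\theta}$, which have means $\lambda_n(\boldsymbol\theta)=K\int f_n\,d\gamma_{\boldsymbol\theta}$.

From these the BS can simulate its previous observation.

Condition on item 1. Then $\mathbf P\boldsymbol\theta$ keeps its Gaussian prior, and items 2 and 3 are independent given $\boldsymbol\theta$. The weights are independent Gamma variables with shape at least $4$ and rate $4+Kc_jf_*(\mathbf a_{ji})$. This rate is at most $5$ if $\mathbf a_{ji}\in T_j$, and $g_{ji}^\circ=0$ otherwise. A Gamma law with shape $a\ge4$ and rate $b\le5$ has a continuously differentiable density on $\mathbb R$, with location Fisher information $b^2/(a-2)\le25/2$. By (13), item 2 has expected Fisher trace $o(SQ)$.

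For a prior $\mathcal N(\mathbf 0,\tau^2\mathbf I_k)$ and a smooth experiment with Fisher matrix $\mathcal I$, the van Trees inequality [19] bounds the MSE below by $k^2/(k/\tau^2+\mathbb E\,\mathrm{tr}\,\mathcal I)$. Apply it conditionally on item 1 and average by Jensen's inequality. Every estimator satisfies

$$
\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac{k^2}{\eta Sk+\Gamma+o(SQ)},\qquad
\Gamma=\mathbb E\sum_{n\text{ not heavy}}\frac{\|\mathbf P\nabla\lambda_n(\boldsymbol\theta)\|^2}{\lambda_n(\boldsymbol\theta)}.\tag{14}
$$

Indices with $\lambda_n=0$ are omitted from the sum.

**Step 6: Bounding $\Gamma$.** Fix the atoms. Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$, and let $n$ be the index chosen for $\boldsymbol\theta+\boldsymbol\xi$. Put

$$
\mathbf e=\mathbb E[\mathbf P\boldsymbol\xi\mid\boldsymbol\theta,n],\qquad
a=\frac1k\mathbb E[\|\mathbf P\boldsymbol\xi\|^2\mid\boldsymbol\theta,n],\qquad
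\kappa=\ln\frac K{\lambda_n(\boldsymbol\theta)}.
$$

Differentiating the Gaussian density gives $\Gamma=K\,\mathbb E[\|\mathbf e\|^21\{n\text{ not heavy}\}]$.

The conditional law of $\mathbf P\boldsymbol\xi$ has density at most $e^\kappa$ relative to the standard Gaussian on the range of $\mathbf P$. Its relative entropy is therefore at most $\kappa$. By the Gaussian maximum-entropy property, it is at least $\frac k2[a-1-\ln(a-\|\mathbf e\|^2/k)]$. Thus

$$
\|\mathbf e\|^2\le k\big(a-\exp(a-1-2\kappa/k)\big)\le2\kappa.\tag{15}
$$

By the last bound and Jensen's inequality, an intermediate index contributes at most $2\lambda_n\ln(K/\lambda_n)\le2\lambda_n\ln(K/\eta)$. By (10), these contributions total $O(S\ln K)=o(SQ)$.

The event $\mathcal E$ that $n$ is rare has probability $s/K$. If $s\le1$, its contribution is at most

$$
K\,\mathbb E[\|\boldsymbol\xi\|^21_{\mathcal E}]\le2Q+K\,\mathbb E[\|\boldsymbol\xi\|^21\{\|\boldsymbol\xi\|^2>2Q\}]=O(Q).
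$$

If $s>1$, then $\mathbb P(\mathcal E)\ge e^{-o(Q)}$, and chi-square concentration gives $\mathbb E[a\mid\mathcal E]=1+o(1)$. Jensen's inequality gives $\mathbb E[\kappa\mid\mathcal E]\le\ln(KN/s)\le\ln N+o(Q)$. The middle expression in (15) is jointly concave in $(a,\kappa)$ and increasing in $\kappa$, so we may insert these conditional means. In both cases,

$$
\Gamma\le sk\big(1-N^{-2/k}\big)+o(SQ).\tag{16}
$$

**Step 7: Combining the bounds.** From (14) and (16),

$$
\frac SQ\,\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge\frac{k/Q}{\eta+(s/S)(1-N^{-2/k})+o(1)}.
$$

Let $y=\min\{1,h/S\}$. By (10), $s/S\le1-y+2\eta+o(1)$ and $|k/Q-(1-\alpha y)|\le2\eta+o(1)$. The function $1/\varphi$ extends continuously to $[0,1]$, with maximum $1/\Phi$. By uniform continuity, the right side is at least $\Phi-\varepsilon(\eta)-o(1)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$.

Take $\widehat{\boldsymbol\theta}=(1+\eta)^{3/2}\sqrt Q\,\widehat{\mathbf m}$, use (9) and the triangle inequality in $L^2$, and average over the seed. Since the worst-case MSE is at least the Bayes MSE,

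$$
\liminf SD_{\rm R}\ge(1+\eta)^{-3}\big(\Phi-\varepsilon(\eta)\big).
$$

Letting $\eta\downarrow0$ completes the proof. ∎

## References

[1] L. Qiao, Z. Gao, M. B. Mashhadi, and D. Gündüz, "Massive digital over-the-air computation for communication-efficient federated edge learning," arXiv:2405.15969, 2024.

[2] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[3] K.-H. Ngo, D. P. Krishnan, K. Okumus, G. Durisi, and E. G. Ström, "Type-based unsourced multiple access," in *Proc. IEEE SPAWC*, 2024.

[4] M. Martinez-Gost and A. Pérez-Neira, "Type-based over-the-air computation," arXiv:2610.32343, 2026.

[5] L. Qiao et al., "MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation," arXiv:2602.18332, 2026.

[6] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

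[7] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[8] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[9] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," arXiv:1911.07971, 2019.

[10] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[11] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," arXiv:1702.02315, 2017.

[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[13] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

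[14] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[16] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell Syst. Tech. J.*, 1967.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[18] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
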